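# Polynomial Barrier-like Conditions for Stochastic Reach-Avoid Verification: The Exact Noise Requirement for Bounded Safe Sets and Thick Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon reach-avoid verification for stochastic differential equations (SDEs) with locally Lipschitz coefficients, a bounded open safe set, and compact target and initial sets. Xue recently proved that a polynomial barrier function exists whenever the reach-avoid probability exceeds the threshold on the initial set, provided that the noise is uniformly elliptic and all boundaries are of class $C^{2,\gamma}$. We determine how much noise this conclusion needs. The safe set may have any boundary, and the target need only be *thick*. Thick targets include Lipschitz domains and semialgebraic sets that are the closure of their interior. We prove that a polynomial barrier function exists if and only if the probability exceeds the threshold, provided that the solution from each initial state immediately leaves every closed set of Lebesgue measure zero. Ellipticity at the initial states alone guarantees this, and so does Hörmander's condition there when the coefficients are smooth. Conversely, at a non-equilibrium state without this property, the equivalence fails for some safe set and thick target. For analytic coefficients, the property is exactly Hörmander's condition. With no hypothesis on the noise, the equivalence still holds for initial sets that avoid a fixed null set. Under the same hypotheses, sum-of-squares (SOS) programming is complete for polynomial systems and semialgebraic sets.

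## I. Introduction

SDEs are the standard model of continuous-time systems under random disturbances. In many of them the disturbance acts on only part of the state. A random force, for instance, perturbs the velocity of a vehicle and affects its position only through the drift. The diffusion matrix of such a system is singular everywhere.

Reach-avoid verification asks for a lower bound on the probability of reaching a target before leaving a safe set. Barrier functions certify such bounds through pointwise inequalities, which can be solved by SOS programming. The method is complete if a barrier function exists whenever the bound holds strictly. Xue [1, Theorem 1] proved completeness with polynomial barrier functions. That theorem assumes uniform ellipticity on the whole region between the target and the unsafe set, and a $C^{2,\gamma}$ boundary for this region. Its proof uses a classical solution of a Dirichlet problem, and weakening the two assumptions is left open in [1].

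In this paper, we find the condition that takes the place of uniform ellipticity. A barrier function accounts only for trajectories that enter the *interior* of the target, whereas the specification also counts those that merely touch it. Completeness therefore depends on whether touching without entering has probability zero. For degenerate noise, a solution started at a boundary point of the target need not enter it, so the usual pointwise argument is unavailable. We instead compare solutions started at neighboring states. For a thick target and any locally Lipschitz SDE, this shows that the event is negligible from almost every initial state. A martingale argument then excludes it from each state whose solution leaves closed null sets at once.

Our contributions are as follows. Throughout, the coefficients are locally Lipschitz, the safe set is bounded and open, and the target and initial sets are compact.

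1. For thick targets, the barrier-like condition of [1] is sufficient and necessary for a strict probability bound if ellipticity, or Hörmander's condition with locally smooth coefficients, holds at the initial states only. It is also enough that one of them holds at each boundary point of the target. Without either, the equivalence holds off a null set of initial states (Theorem 1). This contains [1, Theorem 1].
2. We characterize the non-equilibrium initial states at which the condition is complete for all safe sets and thick targets. For analytic systems, these are exactly the states satisfying Hörmander's condition. The answer is the same if only smooth sets are allowed (Theorem 2).
3. We deduce completeness of the SOS hierarchy for polynomial systems satisfying Hörmander's condition on the initial set, when the sets are semialgebraic and the target is the closure of its interior (Theorem 3).

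### Related Work

Stochastic barrier functions were developed by Prajna, Jadbabaie and Pappas [2]. The condition studied here comes from [3] and was shown to be necessary in [1]. A later paper [4] treats finite-horizon safety, again with uniform ellipticity and a smooth boundary. Discrete-time converse theorems appear in [5], [6]. Kordabad et al. give complete certificates for almost-sure reachability of open sets [7] and for almost-sure temporal specifications [8]. Those results are qualitative, and their certificates are in general only Borel functions. A moment-SOS hierarchy for exit problems in smooth domains is studied in [9].

Approximating a value function by smooth subsolutions is a classical idea in stochastic control; see Fleming and Vermes [10] and Krylov [11]. Our Lemma 2 is of this type. We prove it directly, by the standard device of penalization, because we need arbitrary sets.

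The distinction between hitting a closed set and hitting its interior goes back to Keldysh's stability problem for the Laplacian [12]. Stroock and Varadhan [13] studied it for degenerate diffusions in smooth domains. Regularity of individual boundary points for hypoelliptic diffusions is studied in [14], [15]. Our argument does not require such regularity. Lemma 4 is a stochastic counterpart of Aizenman's avoidance theorem for flows [16]. The cancellation of second derivatives in its proof is known from the theory of stochastic flows with Sobolev coefficients [17].

**Notations.** We write $|A|$ for Lebesgue measure and call $A$ null if $|A|=0$. The open ball with center $z$ and radius $r$ is $B(z,r)$. The Jacobian and Hessian are denoted by $D$ and $H$, and $\mathbb R[x]$ is the ring of real polynomials. The Sobolev norm is $\|f\|_{1,2}=(\|f\|_{L^2}^2+\|\nabla f\|_{L^2}^2)^{1/2}$. For a path $\xi$, we put $\xi[0,T]=\{\xi(t):0\le t\le T\}$ and $\|\xi\|_T=\sup_{t\le T}\|\xi(t)\|$. Constants $C$ may change from line to line.

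Section II states the problem and the assumptions. Section III proves the main results, and Section IV gives their SOS form. Section V contains examples, and Section VI concludes.

## II. Preliminaries

Consider the SDE
$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)\tag{1}$$
in $\mathbb R^n$, where $W$ is a $k$-dimensional Wiener process with its augmented natural filtration.

**Assumption 1.** The maps $b:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R^{n\times k}$ are locally Lipschitz.

Let $X_x$ be the maximal solution starting at $x$, and let $\sigma_1,\dots,\sigma_k$ be the columns of $\sigma$. The generator is
$$\mathcal Lv=b\cdot\nabla v+\tfrac12\operatorname{tr}(\sigma^\top Hv\,\sigma).$$
A state $x$ is an *equilibrium* if $b(x)=0$ and $\sigma(x)=0$. From any other state, the solution is almost surely nonconstant on every interval $[0,t]$ with $t>0$. Indeed, constancy with positive probability forces $\sigma(x)=0$ through the quadratic variation, and then $b(x)=0$.

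**Assumption 2.** The safe set $\mathcal X$ is bounded and open, the target $\mathcal X_r\subset\mathcal X$ is compact, and the initial set $\mathcal X_0$ is a nonempty compact subset of $\mathcal D:=\mathcal X\setminus\mathcal X_r$.

Let $\mathcal O$ be the interior of $\mathcal X_r$. Let $\tau_r$, $\tau_{\mathcal O}$ and $\tau_{\mathcal X}$ be the first entrance times of $X_x$ into $\mathcal X_r$, $\mathcal O$ and $\mathbb R^n\setminus\mathcal X$. For $x\in\mathcal D$, define
$$\mathbb P_{\rm RA}(x)=\mathbb P(\tau_r<\tau_{\mathcal X}),\qquad \mathbb P^\circ_{\rm RA}(x)=\mathbb P(\tau_{\mathcal O}<\tau_{\mathcal X}).\tag{2}$$
Since $\tau_r\le\tau_{\mathcal O}$, we have $\mathbb P^\circ_{\rm RA}\le\mathbb P_{\rm RA}$.

**Problem 1.** Given $\epsilon\in(0,1)$, certify that $\mathbb P_{\rm RA}\ge\epsilon$ on $\mathcal X_0$.

The barrier-like condition of [1], [3] asks for a function $v$ and constants $\alpha>0$, $\beta\ge0$ such that
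$$\begin{cases}
v\ge\epsilon+\frac\beta\alpha(\epsilon-1)&\text{on }\mathcal X_0,\\
\mathcal Lv-\alpha v\ge\beta&\text{on }\overline{\mathcal D},\\
v\le1&\text{on }\partial\mathcal X_r,\\
\alpha v+\beta\le0&\text{on }\partial\mathcal X.
\end{cases}\tag{3}$$
With $q=(\alpha v+\beta)/(\alpha+\beta)$, these inequalities are equivalent, one by one, to
$$q\ge\epsilon\text{ on }\mathcal X_0,\quad \mathcal Lq\ge\alpha q\text{ on }\overline{\mathcal D},\quad q\le1\text{ on }\partial\mathcal X_r,\quad q\le0\text{ on }\partial\mathcal X.\tag{4}$$

We next define the notions that replace boundary smoothness and ellipticity. A set $S$ has *zero capacity* if, for each $\eta>0$, some Sobolev function $f$ with $\|f\|_{1,2}\le\eta$ equals $1$ almost everywhere on an open set containing $S$. Countable unions of smooth submanifolds of codimension at least two have zero capacity [18, Ch. 5].

**Definition 1.** Let
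$$\mathcal O^+=\Big\{z:\liminf_{r\downarrow0}r^{-n}|\mathcal O\cap B(z,r)|>0\Big\}.$$
The target is *thick* if $\mathcal X_r\setminus\mathcal O^+$ has zero capacity.

Lemma 6 in the Appendix shows that the targets of [1] are thick. So are closures of Lipschitz domains and semialgebraic sets that are the closure of their interior.

**Definition 2.** A state $x$ is *dispersive* if, for every closed null set $K$, almost surely there is no $t>0$ with $X_x[0,t]\subset K$.

If the coefficients are $C^\infty$ near $x$, put $V_0=b-\frac12\sum_j(D\sigma_j)\sigma_j$ and $V_j=\sigma_j$, so that $\mathcal L=V_0+\frac12\sum_{j\ge1}V_j^2$. *Hörmander's condition* holds at $x$ if $V_0,\dots,V_k$ and their iterated Lie brackets span $\mathbb R^n$ at $x$. The field $V_0$ itself is allowed in the span, so no transition density is implied. We say that **(H)** holds at $x$ if either

- $\sigma(x)\sigma(x)^\top$ is positive definite, or
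- the coefficients are $C^\infty$ near $x$ and Hörmander's condition holds at $x$.

The set of such states is open.

Multiplying $b$ and $\sigma$ by a smooth cutoff equal to $1$ near $\overline{\mathcal X}$ does not affect (2), (3), or which states of $\mathcal X$ are dispersive. Until the end of the proof of Theorem 1, we therefore take $b$ and $\sigma$ to be globally Lipschitz and compactly supported.

For $0<\delta\le1$, let $b^\delta,\sigma^\delta$ be their mollifications at scale $\delta$. These are uniformly within $C\delta$ of $b,\sigma$, and their derivatives of order $j\ge1$ are bounded by $C_j\delta^{1-j}$. Write $X^\delta_x$ and $\mathcal L^\delta$ for the corresponding solution and generator, and put $X^0=X$. Fix an open ball $\mathcal B$ containing $\overline{\mathcal X}$ and the closed $1$-neighborhood of the supports of $b,\sigma$. Solutions starting outside $\mathcal B$ are constant, and those starting in $\mathcal B$ stay there.

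We use the following standard facts on stochastic flows [19, Ch. 4]. The solutions have versions continuous in $(t,x)$. For $\delta>0$, almost surely all the maps $x\mapsto X^\delta_x(t)$ are smooth diffeomorphisms of $\mathbb R^n$. For $T>0$ and $p\ge1$, with $C$ independent of $x,y,r,\delta$,
$$\mathbb E\|X^\delta_x-X_y\|_T^2\le C(\delta^2+\|x-y\|^2),\qquad 0\le\delta\le1,\tag{5}$$
$$\mathbb E\|D_x^jX^\delta_x\|_T^p\le C\delta^{(1-j)p},\qquad 0<\delta\le1,\ j=1,2,3,\tag{6}$$
$$\mathbb P\Big(\min_{t\le T}\|X_x(t)-X_y(t)\|\le r\Big)\le C\min\{1,(r/\|x-y\|)^p\}.\tag{7}$$
Estimate (5) follows from Gronwall's inequality. For (6), apply the usual derivative estimates to $\delta^{-1}X^\delta_{\delta x}$. Its coefficients have derivatives of each positive order bounded uniformly in $\delta$. For (7), apply Itô's formula and Gronwall's inequality to $\|X_x-X_y\|^{-p}$, stopped when the distance reaches $r$.

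## III. Necessary and Sufficient Barrier-like Conditions

Assumptions 1 and 2 are in force in the lemmas below. Lemmas 1 and 2 show that (3) certifies exactly the strict lower bounds on $\mathbb P^\circ_{\rm RA}$. Lemmas 3–5 then allow us to identify $\mathbb P^\circ_{\rm RA}$ with $\mathbb P_{\rm RA}$.

The first lemma is our substitute for a classical solution of the Dirichlet problem.

**Lemma 1.** Let $T>0$, and let $f,c\ge0$ be smooth functions that are bounded together with each of their derivatives. Put
$$u(x)=\mathbb E\int_0^Tf(X_x(t))\,e^{-\int_0^tc(X_x(s))ds}\,dt.\tag{8}$$
For every $\eta>0$ there is a smooth $\tilde u\ge0$ such that $|\tilde u-u|\le\eta$ and $\mathcal L\tilde u-c\tilde u\ge-f-\eta$ on $\mathbb R^n$.

*Proof.* Define $u^\delta\ge0$ by (8) with $X^\delta$ in place of $X$. By (5), $u^\delta\to u$ uniformly. The function $u^\delta$ is smooth, and the chain rule and (6) give
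$$\sup\|D^ju^\delta\|\le C\delta^{1-j},\qquad j=1,2,3.\tag{9}$$
Consider the semigroup $Q_tg(x)=\mathbb E[g(X_x^\delta(t))e^{-\int_0^tc(X^\delta_x(s))ds}]$. We have $u^\delta=\int_0^TQ_tf\,dt$, and hence $Q_hu^\delta=\int_h^{T+h}Q_tf\,dt$. Differentiating at $h=0$ yields
$$\mathcal L^\delta u^\delta-cu^\delta=Q_Tf-f\ge-f.\tag{10}$$
It remains to show that $(\mathcal L-\mathcal L^\delta)u^\delta\to0$ uniformly. With $e=\sigma-\sigma^\delta$,
$$(\mathcal L-\mathcal L^\delta)u^\delta=(b-b^\delta)\cdot\nabla u^\delta+\operatorname{tr}(e^\top Hu^\delta\sigma)-\tfrac12\operatorname{tr}(e^\top Hu^\delta e).$$
The first and last terms are $O(\delta)$ by (9). So it suffices to prove that $\delta\sup\|Hu^\delta\sigma\|\to0$.

Suppose instead that $\delta_m\|Hu^{\delta_m}(x_m)\sigma(x_m)\|\ge\kappa>0$ with $\delta_m\to0$. The points $x_m$ lie in the support of $\sigma$, so we may assume that $x_m\to x_*$. Put $\sigma_*=\sigma(x_*)$ and
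$$U_m(z)=\delta_m^{-1}\big(u^{\delta_m}(x_m+\delta_mz)-u^{\delta_m}(x_m)\big).$$
By (9), the derivatives of $U_m$ of orders one to three are uniformly bounded. A subsequence therefore converges in $C^2_{\rm loc}$ to a globally Lipschitz function $U$ with $\|HU(0)\sigma_*\|\ge\kappa$.

By (9) and the equality in (10), $\operatorname{tr}((\sigma^\delta)^\top Hu^\delta\sigma^\delta)$ is uniformly bounded. Multiplying by $\delta_m$ and passing to the limit gives $\operatorname{tr}(\sigma_*^\top HU\sigma_*)=0$ on $\mathbb R^n$. Thus, for each $z$, the function
$$\xi\mapsto U(z+\sigma_*\xi)-U(\sigma_*\xi)$$
is harmonic on $\mathbb R^k$. It is bounded by $C\|z\|$, so it is constant by Liouville's theorem. Its gradient at $\xi=0$ gives $\sigma_*^\top\nabla U(z)=\sigma_*^\top\nabla U(0)$ for all $z$. Hence $HU\sigma_*=0$, a contradiction. ∎

We can now say exactly what (3) certifies, with no hypothesis on the noise or the boundaries.

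**Lemma 2.** Let $\epsilon\in(0,1)$. If (3) holds for some $v\in C^2(\mathbb R^n)$, $\alpha>0$ and $\beta\ge0$, then $\mathbb P^\circ_{\rm RA}>\epsilon$ on $\mathcal X_0$. Conversely, if $\mathbb P^\circ_{\rm RA}>\epsilon$ on $\mathcal X_0$, then there is $\alpha>0$ such that, for every $\beta\ge0$, some polynomial satisfies all of (3) strictly.

*Proof.* **1. Sufficiency.** Let $q$ satisfy (4), let $x\in\mathcal X_0$, and put $\tau=\tau_{\mathcal O}\wedge\tau_{\mathcal X}$. Since $\mathcal X\setminus\mathcal O\subset\overline{\mathcal D}$, the solution stays in $\overline{\mathcal D}$ up to time $\tau$. If $\tau<\infty$, then $X_x(\tau)$ lies in $\partial\mathcal X_r$ when $\tau_{\mathcal O}<\tau_{\mathcal X}$, and in $\partial\mathcal X$ otherwise.

Itô's formula gives $q(x)\le\mathbb E[e^{-\alpha(t\wedge\tau)}q(X_x(t\wedge\tau))]$. Letting $t\to\infty$, we obtain
$$\epsilon\le q(x)\le\mathbb E\big[e^{-\alpha\tau_{\mathcal O}}\mathbf 1_{\{\tau_{\mathcal O}<\tau_{\mathcal X}\}}\big].$$
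The event on the right therefore has positive probability. Since $\tau_{\mathcal O}>0$, it follows that $\mathbb P^\circ_{\rm RA}(x)>\epsilon$.

**2. Necessity.** Choose a smooth $\psi\ge0$ with $\{\psi>0\}=\mathcal O$. Let $\theta_j$ be the exit time of $X_x$ from the open set $G_j=\{y\in\mathcal X:\operatorname{dist}(y,\partial\mathcal X)>1/j\}$. Put
$$w_j(x)=\mathbb E\Big[1-\exp\Big(-j\int_0^{j\wedge\theta_j}\psi(X_x(s))\,ds\Big)\Big].$$
Exit times from open sets are lower semicontinuous in the path, so $w_j$ is lower semicontinuous by Fatou's lemma. By monotone convergence, $w_j\uparrow\mathbb P^\circ_{\rm RA}$ on $\mathcal D$. The increasing open sets $\{w_j>\epsilon\}$ thus cover $\mathcal X_0$. By compactness, there are $j$ and $\eta>0$ with $w_j\ge\epsilon+4\eta$ on $\mathcal X_0$.

Choose $r>0$ and a smooth, compactly supported $\chi\ge0$ with two properties: $\chi=0$ on $G_j$; and $\chi=1$, $\psi=0$ within distance $r$ of $\partial\mathcal X$. Define $u$ by (8) with
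$$T=j,\qquad f=j\psi,\qquad\alpha=\eta/j,\qquad c=\alpha+f+M\chi,$$
where $M>0$ is chosen below.

Since $c\ge f$, we have $u\le1$. Restricting the integral in (8) to $[0,j\wedge\theta_j]$ gives $u\ge e^{-\eta}w_j\ge\epsilon+3\eta$ on $\mathcal X_0$.

For $x\in\partial\mathcal X$, let $\theta$ be the exit time from $B(x,r)$. Before $\theta$ we have $f=0$ and $c\ge M$ along the path. As the coefficients are bounded, for $0<s\le1$,
$$u(x)\le\mathbb Ee^{-M\theta}\le e^{-Ms}+\mathbb P(\theta\le s)\le e^{-Ms}+Cs/r^2.$$
Choosing first $s$ and then $M$, we get $u\le\eta$ on $\partial\mathcal X$.

Lemma 1 provides a smooth $\tilde u\ge0$ with $|\tilde u-u|\le\eta/2$ and $\mathcal L\tilde u-c\tilde u\ge-f-\alpha\eta$. Put $q=\tilde u-2\eta$. Then $q>\epsilon$ on $\mathcal X_0$, $q<1$ everywhere, and $q<0$ on $\partial\mathcal X$. On $\overline{\mathcal D}$ we have $f=0$, so
$$\mathcal Lq-\alpha q\ge M\chi\tilde u-\alpha\eta+2\alpha\eta>0.$$
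Thus (4) holds strictly on four compact sets. Polynomials approximate $q$ in the $C^2$ norm on $\overline{\mathcal X}$ [1, Lemma 3], so some polynomial $p$ also satisfies (4) strictly. Take $v=(1+\beta/\alpha)p-\beta/\alpha$. ∎

The next lemma is the key step. If a solution passes through $\mathcal O^+$, then the flow carries a definite proportion of the nearby initial states into $\mathcal O$. We show that this can happen for almost no initial state whose own solution avoids $\mathcal O$.

**Lemma 3.** Let $T>0$. For almost every $x\in\mathcal B$, almost surely, if $X_x[0,T]$ does not meet $\mathcal O$, then it does not meet $\mathcal O^+$.

*Proof.* Let $A_x$ be the event that $X_x[0,T]\cap\mathcal O=\emptyset$. Fix $x\in\mathcal B$, $r>0$ and a compact set $F\subset\mathcal O$. For $0\le\delta\le1$, define
$$E_y^\delta=\Big\{X^\delta_y[0,T]\cap F\ne\emptyset,\ \min_{t\le T}\|X_y^\delta(t)-X_x(t)\|\le r\Big\}.$$
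For $\delta>0$, the map $y\mapsto X_y^\delta(t)$ is a diffeomorphism of $\mathcal B$. The change of variables formula gives
$$\sup_{t\le T}|F\cap B(X_x(t),r)|\le\int_{\mathcal B}\mathbf 1_{E_y^\delta}\,\sup_{t\le T}|\det D_yX_y^\delta(t)|\,dy.$$
Multiply by $\mathbf 1_{A_x}$ and take expectations. By the Cauchy–Schwarz inequality and (6) with $j=1$,
$$\mathbb E\Big[\mathbf 1_{A_x}\sup_{t\le T}|F\cap B(X_x(t),r)|\Big]\le C\int_{\mathcal B}\mathbb P(A_x\cap E_y^\delta)^{1/2}dy,\tag{11}$$
where $C$ does not depend on $x,r,F,\delta$.

The event $A_x\cap E^\delta_y$ says that $(X_x,X_y^\delta)$ belongs to a fixed closed set of pairs of paths. By (5) and the portmanteau theorem,
$$\limsup_{\delta\downarrow0}\mathbb P(A_x\cap E^\delta_y)\le\mathbb P(A_x\cap E^0_y).$$
By the reverse Fatou lemma, (11) therefore also holds for $\delta=0$.

The event $E^0_y$ is disjoint from $A_y$. Combining this with (7) for $p=4(n+1)$, we get
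$$\mathbb P(A_x\cap E_y^0)^{1/2}\le C\,\mathbb P(A_x\setminus A_y)^{1/4}\min\{1,(r/\|x-y\|)^{n+1}\}.$$
Put $\Phi_r(x)=\sup_{t\le T}r^{-n}|\mathcal O\cap B(X_x(t),r)|$. Let $F$ increase to $\mathcal O$, substitute $y=x+rz$, and integrate in $x$:
$$\int_{\mathcal B}\mathbb E[\mathbf 1_{A_x}\Phi_r(x)]\,dx\le C\int_{\mathbb R^n}\min\{1,\|z\|^{-n-1}\}\int_{\mathcal B}\mathbb P(A_x\setminus A_{x+rz})^{1/4}dx\,dz.\tag{12}$$

For each sample point, $x\mapsto\mathbf 1_{A_x}$ is the indicator of a closed set. Continuity of translations in $L^1_{\rm loc}$ and bounded convergence give
$$\int_{\mathcal B}\mathbb P(A_x\setminus A_{x+h})\,dx\to0\qquad\text{as }h\to0.$$
By Hölder's inequality, the inner integral on the right of (12) tends to zero as $r\downarrow0$, for each $z$. It is at most $|\mathcal B|$, and the weight in $z$ is integrable. Hence both sides of (12) tend to zero.

Fatou's lemma now shows that, for almost every $x$, $\liminf_m\Phi_{1/m}(x)=0$ almost surely on $A_x$. This lower limit is positive whenever $X_x[0,T]$ meets $\mathcal O^+$. ∎

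Lemma 3 does not cover points such as the tip of a cusp. The following lemma shows that, from almost every state, such points are not reached.

**Lemma 4.** Let $T>0$, and let $S\subset\mathcal X$ have zero capacity. For almost every $x\in\mathcal B$, almost surely $X_x[0,T]\cap S=\emptyset$.

*Proof.* Given $\eta>0$, choose an open set $V$ with $S\subset V\subset\mathcal X$ and a function $f$ with $f=1$ almost everywhere on $V$ and $\|f\|_{1,2}\le\eta$. Let $G$ be a smoothly bounded open set with $\overline G\subset V$. Multiplying $f$ by a fixed cutoff and mollifying, we obtain $g\in C_c^\infty(\mathcal B)$ with $g=1$ on $\overline G$ and $\|g\|_{1,2}\le C\eta$. All constants below are independent of $\eta$, $G$ and $\delta\in(0,1]$.

Let $\mathcal A=\mathcal L^\delta+\frac{\delta^2}2\Delta$ and $\lambda>0$. This operator is uniformly elliptic with smooth coefficients. By [20, Theorem 6.14], applied on each component, the problem
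$$\mathcal Aw=\lambda w\text{ in }\mathcal B\setminus\overline G,\qquad w=1\text{ on }\partial G,\qquad w=0\text{ on }\partial\mathcal B$$
has a solution that is $C^2$ up to the boundary. Extend it by $1$ on $G$.

To estimate $w$, write
$$\mathcal Aw=\tfrac12\operatorname{div}(A\nabla w)+\zeta\cdot\nabla w-\sum_j(\operatorname{div}\sigma_j^\delta)\,\sigma_j^\delta\cdot\nabla w,$$
where
$$A=\sigma^\delta(\sigma^\delta)^\top+\delta^2I,\qquad \zeta=b^\delta+\tfrac12\sum_j\big[(\operatorname{div}\sigma_j^\delta)\sigma_j^\delta-(D\sigma_j^\delta)\sigma_j^\delta\big].$$
The second derivatives of $\sigma^\delta$ cancel in
$$\operatorname{div}\zeta=\operatorname{div}b^\delta+\tfrac12\sum_j\big[(\operatorname{div}\sigma_j^\delta)^2-\operatorname{tr}\big((D\sigma_j^\delta)^2\big)\big].$$
So $A$, $\zeta$, $\operatorname{div}\zeta$ and $\operatorname{div}\sigma_j^\delta$ are bounded uniformly in $\delta$.

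Multiply the equation by $w-g$, which vanishes on $\overline G\cup\partial\mathcal B$, and integrate by parts:
$$\int_{\mathcal B}\Big[\lambda w(w-g)+\tfrac12A\nabla w\cdot\nabla(w-g)\Big]=\int_{\mathcal B}\Big[\zeta\cdot\nabla w-\sum_j(\operatorname{div}\sigma_j^\delta)\sigma_j^\delta\cdot\nabla w\Big](w-g).$$
Since $w$ is Lipschitz and vanishes on $\partial\mathcal B$,
$$\int_{\mathcal B}(\zeta\cdot\nabla w)(w-g)=-\tfrac12\int_{\mathcal B}w^2\operatorname{div}\zeta+\int_{\mathcal B}w\operatorname{div}(g\zeta).$$
With $N_0=\|w\|_{L^2}$ and $N_1=\|A^{1/2}\nabla w\|_{L^2}$, these identities give
$$\lambda N_0^2+\tfrac12N_1^2\le C\lambda\eta N_0+C(N_0+N_1)(N_0+\eta).$$
Young's inequality yields $\frac\lambda2N_0^2\le C'N_0^2+C'(1+\lambda)\eta^2$, with $C'$ independent of $\lambda$. Fixing $\lambda=2C'+2$, we conclude that $\|w\|_{L^2}\le C\eta$.

Let $Y^\delta_x$ be the diffusion with generator $\mathcal A$, obtained by adding an independent noise $\delta\,dW'$ to the equation for $X_x^\delta$. By Itô's formula, $w(x)$ is the discounted probability that $Y^\delta_x$ reaches $\overline G$ before $\partial\mathcal B$. Hence
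$$w(x)\ge e^{-\lambda T}\,\mathbb P\big(Y_x^\delta[0,T]\subset\mathcal B,\ Y^\delta_x[0,T]\cap G\ne\emptyset\big).$$
This event is open in path space, and $\|Y_x^\delta-X_x\|_T\to0$ in $L^2$, as in (5). Let $\delta\downarrow0$, using the portmanteau theorem and Fatou's lemma. Then let $G$ increase to $V$. We obtain
$$\int_{\mathcal B}\mathbb P\big(X_x[0,T]\cap V\ne\emptyset\big)^2dx\le C\eta^2.$$
Finally, take $\eta=1/m$, with corresponding sets $V_m\supset S$. By Fatou's lemma, $\liminf_m\mathbb P(X_x[0,T]\cap V_m\ne\emptyset)=0$ for almost every $x$. ∎

The last lemma gives a test for dispersiveness in terms of the coefficients.

**Lemma 5.** If (H) holds at $x$, then $x$ is dispersive.

*Proof.* Let $U$ be a small ball centered at $x$, with exit time $\tau_U$. Define the finite measure
$$\mu(F)=\mathbb E\int_0^{\tau_U}e^{-t}\mathbf 1_F(X_x(t))\,dt.$$
We claim that $\mu$ is absolutely continuous on $U\setminus\{x\}$.

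In the elliptic case, the coefficients are bounded and uniformly elliptic on $U$. Krylov's estimate [21, Ch. 2, §2] then gives $\mu(F)\le C|F|^{1/n}$.

In the other case, Itô's formula shows that $(\mathcal L^*-1)\mu=0$ on $U\setminus\{x\}$ in the sense of distributions. Up to a zero-order term,
$$\mathcal L^*=\tfrac12\sum_{j\ge1}V_j^2-V_0+\sum_{j\ge1}(\operatorname{div}V_j)V_j.$$
The first-order part, the fields $V_1,\dots,V_k$, and their brackets span $\mathbb R^n$ throughout $U$. By Hörmander's theorem [22, Theorem 1.1], distributional solutions of such an equation are smooth. This proves the claim.

Now let $K$ be closed and null. Almost surely, the solution spends zero time in $K\setminus\{x\}$ before $\tau_U$. If $X_x[0,t]\subset K$, continuity then forces $X_x=x$ on $[0,t\wedge\tau_U]$. This has probability zero unless $x$ is an equilibrium. At an equilibrium (H) fails, because $\sigma$ vanishes there, as do all the $V_j$ and their brackets in the smooth case. ∎

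We now combine the lemmas. Define the exceptional set
$$\mathcal E=\{x\in\mathcal D:\mathbb P^\circ_{\rm RA}(x)<\mathbb P_{\rm RA}(x)\}.$$
It depends on neither $\mathcal X_0$ nor $\epsilon$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal X_r$ be thick. Then $\mathcal E$ is contained in a countable union of closed null sets. Suppose further that at least one of the following holds:

1. every state of $\mathcal X_0$ is dispersive, as is the case if (H) holds on $\mathcal X_0$;
2. (H) holds on $\partial\mathcal X_r$;
3. $\mathcal X_0\cap\mathcal E=\emptyset$.

Then, for every $\epsilon\in(0,1)$, the following are equivalent:

- (a) $\mathbb P_{\rm RA}(x)>\epsilon$ for all $x\in\mathcal X_0$;
- (b) condition (3) holds for some $v\in C^2(\mathbb R^n)$, $\alpha>0$ and $\beta\ge0$;
- (c) all four inequalities of (3) hold strictly for some $v\in\mathbb R[x]$, $\alpha>0$ and $\beta\ge0$.

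*Proof.* Under hypothesis 3, the equivalence is Lemma 2. We prove the statement about $\mathcal E$ and show that hypotheses 1 and 2 each imply hypothesis 3. Note that $\mathbb P(\tau_r<\tau_{\mathcal O})>0$ from every $x\in\mathcal E$.

**1. The exceptional set.** For $T>0$, let
$$g_T(y)=\mathbb P\big(X_y[0,T]\cap\mathcal X_r\ne\emptyset,\ X_y[0,T]\cap\mathcal O=\emptyset\big).$$
The event is closed in path space, so $g_T$ is upper semicontinuous by (5). It vanishes outside $\mathcal B$. By Lemma 3, and Lemma 4 with $S=\mathcal X_r\setminus\mathcal O^+$, it vanishes almost everywhere in $\mathcal B$. Thus
$$K_{T,\kappa}=\{y:g_T(y)\ge\kappa\}$$
is a closed null set for every $\kappa>0$.

Suppose that $\mathbb P(\tau_r<\tau_{\mathcal O})>0$ from $x\in\mathcal D$. Then there are positive rationals $T,h,\kappa$ such that
$$\Gamma=\{\tau_r\le T,\ \tau_{\mathcal O}>T+h\}$$
has probability greater than $\kappa$. In particular, $x\in K_{T,\kappa}$. So countably many of these sets cover $\mathcal E$.

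**2. Dispersive states.** We show that a state $x$ as above is not dispersive. The martingale $M_t=\mathbb P(\Gamma\mid\mathcal F_t)$ has a continuous version, because the filtration is Brownian, and $M_0>\kappa$.

Fix $t\le h$. On $\Gamma\cap\{t<\tau_r\}$, the path on $[t,t+T]$ meets $\mathcal X_r$ and avoids $\mathcal O$. The Markov property gives
$$M_t\le g_T(X_x(t))\qquad\text{almost surely on }\{t<\tau_r\}.$$
The time $\theta=h\wedge\tau_r\wedge\inf\{t:M_t\le\kappa\}$ is almost surely positive. We have $X_x(t)\in K_{T,\kappa}$ for all rational $t<\theta$, and hence for all $t<\theta$, since this set is closed. So $x$ is not dispersive.

Consequently, $\tau_r=\tau_{\mathcal O}$ almost surely from every dispersive state of $\mathcal D$. Together with Lemma 5, this settles hypothesis 1.

**3. Condition (H) on the target boundary.** Let $N$ be the open set of states of $\mathcal X$ at which (H) holds, and suppose that $\partial\mathcal X_r\subset N$. Let $x\in\mathcal D$. If $\tau_r<\infty$, then $X_x(\tau_r)\in\partial\mathcal X_r$, so $X_x(t)\in N\cap\mathcal D$ at some rational time $t<\tau_r$. The Markov property at rational times, Lemma 5 and Step 2 give $\tau_r=\tau_{\mathcal O}$ almost surely. Hence $\mathcal E=\emptyset$. ∎

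**Remark 1.** Under the assumptions of [1], the target is thick and hypotheses 1 and 2 both hold. Theorem 1 therefore contains [1, Theorem 1]. The sufficiency part is also strict, so the two directions form a single equivalence.

**Remark 2.** The proof of Lemma 2 shows that $\{\mathbb P^\circ_{\rm RA}>\epsilon\}$ is open and that each of its compact subsets has a polynomial barrier function. For a thick target, this set differs from $\{\mathbb P_{\rm RA}>\epsilon\}$ by a null set. So, with no hypothesis on the noise, certified initial sets exhaust $\{\mathbb P_{\rm RA}>\epsilon\}$ in volume.

We next show that dispersiveness is the weakest possible hypothesis on an initial state. Call (3) *complete at $x$* if (a) implies (c) for $\mathcal X_0=\{x\}$, for every $\epsilon\in(0,1)$ and every safe set and thick target satisfying Assumption 2. At an equilibrium this holds vacuously, since $\mathbb P_{\rm RA}(x)=0$.

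**Theorem 2.** Let Assumption 1 hold, and let $x$ not be an equilibrium.

1. Condition (3) is complete at $x$ if and only if $x$ is dispersive.
2. If $b$ and $\sigma$ are real analytic near $x$, then (3) is complete at $x$ if and only if Hörmander's condition holds at $x$. When it fails, there is a counterexample in which $\mathcal X$ and $\mathcal X_r$ are images of an open and a closed ball under smooth diffeomorphisms and have $C^\infty$ boundaries.

In the counterexamples, (3) has no solution even in $C^2(\mathbb R^n)$.

*Proof.* Both "if" statements follow from Theorem 1. For the converses, it suffices to construct sets with $\mathbb P^\circ_{\rm RA}(x)<\mathbb P_{\rm RA}(x)$. For $\epsilon$ strictly between these numbers, (a) holds, while Lemma 2 excludes (b).

**1. Locally Lipschitz coefficients.** Suppose that $x$ is not dispersive. Since the solution is nonconstant, there are a closed null set $K$ and $R>0$ with the following property. With positive probability, $X_x$ reaches $\partial B(x,3R)$ and stays in $K$ until it does. Put
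$$\mathcal X=B(x,3R),\qquad Z=\{y:R<\|y-x\|<2R\},\qquad G=Z\setminus K.$$
Take a Whitney decomposition of $G$ [23, Ch. VI]. It consists of closed cubes $Q$ with disjoint interiors and union $G$, locally finite in $G$, with $\operatorname{diam}Q\le\operatorname{dist}(Q,\partial G)$. Let $\frac12Q$ be the concentric cube of half the side length, and define the compact set
$$\mathcal X_r=\partial G\cup\bigcup_Q\tfrac12Q.$$

Let $z\in\partial G$ and $r>0$. Some cube meets $B(z,r/2)$, and every cube that does lies in $B(z,r)$. Each cube contains points outside $\mathcal X_r$, so $z\notin\mathcal O$. Hence $\mathcal O\subset G$, and $\mathcal O\cap K=\emptyset$. Moreover, for small $r$,
$$|\mathcal O\cap B(z,r)|\ge2^{-n}|G\cap B(z,r/2)|=2^{-n}|Z\cap B(z,r/2)|\ge c_0r^n$$
with $c_0>0$, because $z\in\overline Z$. The points of the cubes $\frac12Q$ also lie in $\mathcal O^+$. So $\mathcal X_r$ is thick.

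Since $K$ is nowhere dense, $\partial Z\subset\partial G\subset\mathcal X_r$. On the event above, the solution therefore meets $\mathcal X_r$ and then leaves $\mathcal X$ without having entered $\mathcal O$. Thus $\mathbb P^\circ_{\rm RA}(x)<\mathbb P_{\rm RA}(x)$.

**2. Analytic coefficients.** Suppose that the Lie algebra generated by $V_0,\dots,V_k$ has rank $d<n$ at $x$. Then $d\ge1$, as $x$ is not an equilibrium. By Nagano's theorem [24], a Lie algebra of analytic vector fields has an integral submanifold through every point. So there is a smooth chart $y$ onto $\{\|y\|<2\}$, with $y(x)=0$, in which all the $V_j$ are tangent to
$$\Sigma=\{y_{d+1}=\dots=y_n=0\}.$$

Put $\mathcal X=\{\|y\|<1\}$. For $i>d$, the functions $V_jy_i$ and $\mathcal Ly_i$ vanish on $\Sigma$. On $\mathcal X$ they are therefore bounded by $C\|(y_{d+1},\dots,y_n)\|$. Itô's formula and Gronwall's inequality show that $X_x$ stays in $\Sigma$ up to $\tau_{\mathcal X}$.

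For each $z\in(\Sigma\cap\mathcal X)\setminus\{x\}$, choose in the chart a smooth compact convex body
$$Q_z\subset(\mathcal X\setminus\{x\})\cap\{y_n\ge0\}$$
whose boundary contains a neighborhood of $z$ in $\{y_n=0\}$. Countably many of these bodies cover $(\Sigma\cap\mathcal X)\setminus\{x\}$. The solution almost surely visits this set before $\tau_{\mathcal X}$, so one of the bodies is reached before $\tau_{\mathcal X}$ with positive probability. Take it as $\mathcal X_r$. Its interior lies in $\{y_n>0\}$, and so $\mathbb P^\circ_{\rm RA}(x)=0<\mathbb P_{\rm RA}(x)$. ∎

## IV. Semidefinite Programming Computation

The passage from strict polynomial inequalities to SOS certificates follows [1, Sec. IV].

### A. Algebraic Representations

**Assumption 3.** The entries of $b$ and $\sigma$ are polynomials, the sets $\mathcal X,\mathcal X_r,\mathcal X_0$ are semialgebraic, and $\mathcal X_r$ is the closure of its interior.

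Put $S_1=\mathcal X_0$, $S_2=\overline{\mathcal D}$, $S_3=\partial\mathcal X_r$ and $S_4=\partial\mathcal X$. Each $S_i$ is closed and semialgebraic. It is therefore a finite union of sets $\{x:g(x)\ge0\text{ for all }g\in G_{i\ell}\}$, where the $G_{i\ell}$ are finite families of polynomials [25, Theorem 2.7.2]. Add to each family a polynomial $R-\|x\|^2$ that is nonnegative on $\overline{\mathcal X}$.

Let $\mathcal M(G)$ be the set of polynomials $s_0+\sum_{g\in G}s_gg$, where $s_0$ and the $s_g$ are SOS. Because of the ball constraint, Putinar's theorem [26] applies: every polynomial that is positive on the set defined by $G_{i\ell}$ belongs to $\mathcal M(G_{i\ell})$.

### B. Soundness and Completeness of the SOS Formulation

By (4), we may take $\beta=0$. We seek $v\in\mathbb R[x]$ such that, for all $\ell$,
$$v-\epsilon\in\mathcal M(G_{1\ell}),\quad\mathcal Lv-\alpha v\in\mathcal M(G_{2\ell}),\quad1-v\in\mathcal M(G_{3\ell}),\quad-v\in\mathcal M(G_{4\ell}).\tag{13}$$
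For fixed $\alpha$ and fixed degrees, this is a semidefinite program.

**Theorem 3.** Let Assumptions 1–3 hold, and let $\epsilon\in(0,1)$. If (13) is feasible for some $\alpha>0$, then $\mathbb P_{\rm RA}>\epsilon$ on $\mathcal X_0$. The converse holds, at some finite degree, if Hörmander's condition holds on $\mathcal X_0$ or on $\partial\mathcal X_r$, or if $\mathcal X_0$ avoids the null set $\mathcal E$.

*Proof.* A solution of (13) satisfies (4), so Lemma 2 gives the first statement. For the converse, the target is thick by Lemma 6. Theorem 1 yields a polynomial satisfying (4) strictly, and Putinar's theorem gives each of the finitely many memberships in (13). ∎

## V. Illustrative Examples

The following examples are analytical and use no numerical computation.

**Example 1.** Let $F$ be a polynomial and $s\ne0$, and consider
$$dX_1=X_2\,dt,\qquad dX_2=F(X_1,X_2)\,dt+s\,dW.$$
This class includes the noisy double integrator and the Duffing and Van der Pol oscillators. The diffusion matrix is singular everywhere, so [1, Theorem 1] does not apply. However, $V_1=s\partial_2$ and $[V_1,V_0]=s(\partial_1+(\partial_2F)\partial_2)$ span $\mathbb R^2$ at every point. The hierarchy (13) is therefore complete for all sets satisfying Assumptions 2 and 3, including boxes and sets with cusps.

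**Example 2.** Consider $dX_1=dW$, $dX_2=\nu\,dt$, with $\mathcal X=(-2,2)^2$ and the closed unit disc as target.

Let $\nu=0$ and $x_0=(1,1)$. The solution moves on a tangent line of the disc. It succeeds exactly when $X_1$ reaches $0$ before $2$, so
$$\mathbb P_{\rm RA}(x_0)=\tfrac12,\qquad\mathbb P^\circ_{\rm RA}(x_0)=0.$$
No positive threshold can be certified at $x_0$. Here $\mathcal E=\{0<|x_1|<2,\ x_2=\pm1\}$, so the exceptional set of Theorem 1 can be nonempty.

For every $\nu\ne0$, Hörmander's condition holds everywhere and $\mathcal E=\emptyset$, although $X_x(t)$ has no density.

**Example 3.** Some condition on the target is needed even for Brownian motion. The following construction is classical in the theory of unstable domains [12].

In $\mathbb R^3$, let $\mathcal X=B(0,3)$ and $\|x_0\|=2$. Choose disjoint closed balls inside $B(0,1)$ whose centers $z_i$ accumulate exactly on the unit sphere and whose radii satisfy $\sum_ir_i<1/8$. Let $\mathcal X_r$ be the union of these balls and the sphere. It is the closure of its interior. The hitting formulas for Brownian motion give
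$$\mathbb P_{\rm RA}(x_0)=\frac{1/2-1/3}{1-1/3}=\frac14,\qquad\mathbb P^\circ_{\rm RA}(x_0)\le\sum_i\frac{r_i}{\|x_0-z_i\|}<\frac18.$$
By Lemma 2, the threshold $\epsilon=1/8$ has no barrier function. So thickness cannot be omitted from Theorem 1.

## VI. Conclusion

For locally Lipschitz SDEs with bounded safe sets and thick targets, completeness of polynomial barrier functions at a non-equilibrium state is a local property of that state: the solution must leave every closed null set immediately. For analytic systems, this is Hörmander's condition at that single point. For fixed sets, completeness holds at almost every initial state, whatever the noise.

We have not bounded the degree of the barrier functions. Nor have we shown that thickness is the weakest possible condition on the target.

## Appendix

**Lemma 6.** Under Assumption 2, the target is thick in each of the following cases:

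1. it is the closure of a Lipschitz domain;
2. it is semialgebraic and is the closure of its interior;
3. as in [1, Assumption 2], $\partial\mathcal D$ is a compact $C^{2,\gamma}$ hypersurface and the components of $\mathcal D$ have pairwise disjoint closures.

*Proof.* Clearly $\mathcal O\subset\mathcal O^+$, so only boundary points matter. In case 1, every boundary point is the vertex of a truncated open cone in $\mathcal O$, and so lies in $\mathcal O^+$.

For the other cases, suppose that $\partial\mathcal X_r$ is a $C^1$ hypersurface near $z$. It divides a small neighborhood of $z$ into two connected sides. Each side lies either in $\mathcal O$ or in $\mathcal D$. If one of them lies in $\mathcal O$, then $z\in\mathcal O^+$.

In case 2, $\partial\mathcal X_r$ is semialgebraic of dimension at most $n-1$. Stratify it into finitely many smooth submanifolds, so that the frontier of each stratum consists of strata of lower dimension [25, Sec. 9.1]. The strata of dimension at most $n-2$ have zero capacity. Near a point $z$ of any other stratum, the boundary is a hypersurface. One of its sides lies in $\mathcal O$, because $z\in\overline{\mathcal O}$.

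In case 3, the component of $\partial\mathcal X_r$ through $z$ is a compact connected hypersurface. By the Jordan–Brouwer theorem, it separates the two sides at $z$. If both sides lay in $\mathcal D$, they would belong to different components of $\mathcal D$ whose closures contain $z$. This is excluded, so one side lies in $\mathcal O$. ∎
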